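# Homogeneity Pursuit in Panel Data Models: A Short Proof of a Corrected Oracle Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Wang, Phillips, and Su (2018) that the oracle estimator is a strict local minimizer of the Panel-CARDS objective function and converges at rate $\sqrt{K/T}$. We show that the theorem is false as printed, and we give a short proof of a corrected version. Their conditions on the data, the penalty function and the separation of the groups are retained, as is their probability bound. The lower bounds on the two tuning parameters are replaced by bounds that, in a simple design, are necessary up to a factor $\ln T$. The rate $\sqrt{K/T}$ holds if and only if the within-group bias is at most of that order. The proof rests on one expansion, the triangle inequality, and an elementary tail bound.

**JEL Classification:** C33, C38, C51

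**Keywords:** CARDS; Concave fusion penalty; Oracle estimator; Panel structure model; Strong mixing

## 1 Introduction

Latent group models let a panel pool the units that share a slope vector without requiring the groups to be known. One way to find the groups is to penalize differences between slopes. Ke, Fan, and Wu (2015, KFW hereafter) introduce CARDS, which ranks preliminary estimates, cuts the ranking into segments, and penalizes differences within segments and between adjacent ones. Wang, Phillips, and Su (2018, WPS hereafter) develop the panel version. Their main result, Theorem 3.1, states that the estimator based on the true groups is, with high probability, a strict local minimizer of the penalized objective function.

The proof in WPS follows KFW. It projects a candidate on the space of groupwise constant vectors, makes two comparisons, and expands the loss at intermediate values. It then rewrites the linear term exactly as a sum over paths through the segments, which takes two four-case calculations. Its tail bounds come from blocking and coupling. Ma and Huang (2017) obtain a related oracle theorem when all pairs are penalized, and Yoshida, Momoki, and Kawano (2026) use the two comparisons for a graph fused lasso. For convex penalties, Jung (2019) characterizes solutions through network flows.

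The present proof is simpler in three respects. First, we expand once, at the oracle estimator, where the scores sum to zero in each group. No projection or intermediate value is needed. Second, we bound the linear term by the sum of all within-group distances, and one averaged triangle inequality compares that sum with the penalty. Only the largest individual score then has to be controlled, and the bound holds for all segmentations at once. Third, we prove the required tail bound in a few lines, without blocking or coupling. Apart from textbook facts, the only result cited in the proof is Davydov's covariance inequality.

These devices have precedents. Verifying optimality directly at the oracle is familiar from sparse regression; see Fan and Lv (2011) and, recently, Shin and Park (2026). Telescoping through adjacent segments is due to KFW. Using it as an inequality is an $L_1$ form of the path method of Diaconis and Stroock (1991) and Sinclair (1992). The tail bound combines truncation (Fuk and Nagaev 1971), splitting into residue classes (Hoeffding 1963), and exponential martingales (Freedman 1975). Merlevède, Peligrad, and Rio (2009) give sharper bounds for bounded variables.

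We do not prove the printed statement of WPS, because it is false. Our theorem departs from it in the lower bounds on the tuning parameters and in a bias term in the rate. Counterexamples show that both places need correction. The model with time fixed effects is not treated.

Section 2 describes the estimator, Section 3 states the theorem, Section 4 gives the counterexamples, and Section 5 concludes. Appendices A and B contain the whole proof of the theorem. Appendix C verifies the counterexamples.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\mu_{\min}$ for the smallest eigenvalue. Limits are taken as $T\to\infty$, $a_T\gg b_T$ means $b_T/a_T\to0$, and w.p.a.1 means with probability approaching 1. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The constant $C$ may change from line to line but does not depend on $i,k,N,T$. Throughout, $\eta_T=\ln T/\sqrt T$.

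## 2 Panel-CARDS

This section recalls the model and the objective function.

### 2.1 Panel structure models

The observations satisfy
$$y_{it}=x_{it}'\beta_i^0+\mu_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $x_{it}\in\mathbb R^p$, $p$ is fixed, and the effects $\mu_i$ are treated as constants. The units are partitioned into groups $G_1^0,\dots,G_K^0$ of sizes $N_1,\dots,N_K$, and $\beta_i^0=\alpha_k^0$ for $i\in G_k^0$. Let $\bar x_i,\bar y_i,\bar\varepsilon_i$ be time averages, $\tilde x_{it}=x_{it}-\bar x_i$, and $\tilde y_{it}=y_{it}-\bar y_i$. Define
$$L_{NT}(\beta)=\frac1{2NT}\sum_{i,t}(\tilde y_{it}-\tilde x_{it}'\beta_i)^2,\qquad H_i=\frac1T\sum_t\tilde x_{it}\tilde x_{it}',\qquad g_i=\frac1T\sum_t\tilde x_{it}\varepsilon_{it},$$
and let $\bar H_k$ and $\bar g_k$ be the averages of $H_i$ and $g_i$ over $G_k^0$.

The oracle estimator $\hat\beta^{oracle}$ minimizes $L_{NT}$ over vectors that are constant on each group. Its value on $G_k^0$ is $\hat\alpha_k=\alpha_k^0+\bar H_k^{-1}\bar g_k$. Its scores satisfy
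$$s_i\equiv g_i-H_i(\hat\alpha_k-\alpha_k^0)\quad(i\in G_k^0),\qquad \sum_{i\in G_k^0}s_i=0.\tag{2.1}$$

### 2.2 Construction of the Panel-CARDS

Rank the units by one coordinate of the unit-by-unit OLS estimates $\tilde\beta_i$, and cut the ranking at every gap larger than $\delta$. The result is a segmentation $\mathcal B=\{B_1,\dots,B_L\}$, that is, an ordered partition of the units. For $\lambda_1,\lambda_2>0$, the basic Panel-CARDS objective function is $Q_{NT}=L_{NT}+P_{\mathcal B}$, where
$$P_{\mathcal B}(\beta)=\sum_{l=1}^{L-1}\sum_{i\in B_l,\,j\in B_{l+1}}p_{\lambda_1}(\|\beta_i-\beta_j\|_1)+\sum_{l=1}^L\sum_{i,j\in B_l}p_{\lambda_2}(\|\beta_i-\beta_j\|_1).$$
The advanced version uses several segmentations, and its objective function is $Q_{NT}^*=L_{NT}+\sum_{r=1}^RP_{\mathcal B_r}$.

**Definition 1.** *Let $V_{kl}=G_k^0\cap B_l$. The group $G_k^0$ is properly segmented by $\mathcal B$ if the segments that meet it are consecutive, say $B_{d_k},\dots,B_{u_k}$, and $V_{kl}=B_l$ for $d_k<l<u_k$. A segmentation is admissible if it properly segments every group. A family $\{\mathcal B_1,\dots,\mathcal B_R\}$ is an admissible net if every group is properly segmented by one of its members.*

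WPS include a second requirement in admissibility, which we do not need. It holds whenever each segment lies in a single group, as happens in our counterexamples.

## 3 Asymptotic Analysis of Panel-CARDS

This section states the assumptions and the oracle theorem.

### 3.1 Assumptions

Let $N_{\min}=\min_kN_k$ and $b_{NT}=\frac12\min_{k\ne k'}\|\alpha_k^0-\alpha_{k'}^0\|_1$. For a properly segmented group, put $n_{kh}=\sum_{l\le h}|V_{kl}|$ and
$$\phi_k=\frac{N_k}{N_k^3\wedge\min_{d_k\le l\le u_k}|B_l|^2},\qquad \psi_k=\max_{d_k\le h<u_k}\frac{n_{kh}(N_k-n_{kh})}{N_k|V_{kh}||V_{k,h+1}|},$$
with $\psi_k=0$ if $d_k=u_k$. Let $\phi=\max_k\phi_k$, $\psi=\max_k\psi_k$, and
$$r_{NT}=\eta_T\vee\frac{(NT^2/K)^{1/q}(\ln T)^3}{T},\qquad \Delta_{NT}=\Big(\sum_kN_k\|\mathbb E\bar g_k\|^2\Big)^{1/2},$$
where $q$ is the exponent in A1(iii) below.

**Assumption A1.** (i) *The processes $\{(x_{it},\varepsilon_{it})\}_{t\ge1}$ are independent across $i$. Their strong mixing coefficients are at most $\alpha(\tau)=c_\alpha\rho^\tau$, where $0<\rho<1$. Also $\mathbb E\varepsilon_{it}=0$ and $\mathbb E(x_{it}\varepsilon_{it})=0$.*

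(ii) *$\min_k\mu_{\min}(\mathbb E\bar H_k)\ge c_1>0$.*

(iii) *$\mathbb E\|x_{it}\|^{2q}$ and $\mathbb E|\varepsilon_{it}|^{2q}$ are uniformly bounded for some $q>4$.*

(iv) *$T\to\infty$ and $N=O(T^2)$.*

**Assumption A2.** *On $[0,\infty)$, $p_\lambda$ is nondecreasing and concave, with right derivative $\lambda$ at zero. It is constant on $[a\lambda,\infty)$ for a fixed $a>0$.*

**Assumption A3.** (i) *$K=o(T/(\ln T)^2)$ and $b_{NT}\gg\sqrt K\,\eta_T$.*

(ii) *$b_{NT}\wedge1\gg\lambda_1\vee\lambda_2$, and*
$$\lambda_1\gg\frac{\eta_T}{N},\qquad \lambda_2\gg\frac{\sqrt\phi\,\eta_T}{NN_{\min}}.\tag{3.1}$$

These are the assumptions of WPS, less a few clauses that are not needed. Their proof uses (3.1) with the factor $\sqrt\phi$ in the other position; see the text after their (A.22) and (A.23). That version is
$$\lambda_1\gg\frac{\sqrt\phi\,\eta_T}{N},\qquad \lambda_2\gg\frac{\eta_T}{NN_{\min}}.\tag{3.2}$$
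Section 4 shows that (3.1) and (3.2) are insufficient even when imposed together. We therefore use the following.

**Assumption A3′.** *Assumption A3 holds with (3.1) replaced by*
$$\lambda_1\gg\frac{\psi\,r_{NT}}{N},\qquad \lambda_2\gg\frac{r_{NT}}{NN_{\min}}.\tag{3.3}$$

Since $\phi$ and $\psi$ depend on the segmentation, conditions involving them are understood to hold uniformly on the event of admissibility.

Under A1, $r_{NT}\to0$. For large $T$ it equals $\eta_T$ if $q>8$, which WPS assume in their Lemma B.1(ii), or if $N=O(T^c)$ with $c<q/2-2$.

The number $N_k\psi_k$ is the largest ratio, over segment boundaries, of the pairs in $G_k^0$ that a boundary separates to the penalized pairs that it separates. To compare it with $\phi_k$, let $m_k=N_k\wedge\min_{d_k\le l\le u_k}|B_l|$. Each of $n_{kh}/|V_{kh}|$ and $(N_k-n_{kh})/|V_{k,h+1}|$ either equals 1 or has the size of a whole segment as its denominator. Both are thus at most $N_k/m_k$, so
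$$\psi_k\le N_k/m_k^2\le\phi_k\vee\sqrt{\phi_k}.$$
In particular, (3.2) implies (3.3) when $\phi=O(1)$ and $r_{NT}=\eta_T$.

### 3.2 Analysis of the basic Panel-CARDS

The main result is the following.

**Theorem 3.1.** *Let Assumptions A1, A2 and A3′ hold. Let $\mathcal B$, which may depend on the data in any way, be admissible with probability at least $1-\epsilon_0$. Then:*

(i) *With probability at least $1-\epsilon_0-o(K/T)$, $\hat\beta^{oracle}$ is a strict local minimizer of $Q_{NT}$.*

(ii) *$\|\hat\beta^{oracle}-\beta^0\|=O_p(\sqrt{K/T}+\Delta_{NT})$, and $\Delta_{NT}=O(\sqrt N/T)$. Moreover, $\|\hat\beta^{oracle}-\beta^0\|=O_p(\sqrt{K/T})$ if and only if $\Delta_{NT}=O(\sqrt{K/T})$.*

As in WPS, the number of groups may diverge, group sizes may stay fixed, and lagged dependent variables are allowed. The rate $\sqrt{K/T}$ holds when the regressors are strictly exogenous, since then $\Delta_{NT}=0$. It also holds whenever $N=O(KT)$. Otherwise the bias described by Nickell (1981) can dominate.

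### 3.3 Analysis of the advanced Panel-CARDS

The proof treats each group separately, so it also gives the corrected form of Theorem 3.4 of WPS.

**Theorem 3.2.** *Let $\{\mathcal B_1,\dots,\mathcal B_R\}$ be an admissible net with probability at least $1-\epsilon_1$. Let Assumptions A1, A2 and A3′ hold, with each $\psi_k$ computed from a member that properly segments $G_k^0$. Then $\hat\beta^{oracle}$ is a strict local minimizer of $Q_{NT}^*$ with probability at least $1-\epsilon_1-o(K/T)$, and the conclusions of Theorem 3.1(ii) hold.*

## 4 Counterexamples

This section shows why the statement of WPS has to be changed. It is not used in the proof of Theorem 3.1.

### 4.1 Data generating processes

In all three data generating processes (DGPs), $p=1$, $K=2$, $(\alpha_1^0,\alpha_2^0)=(0,5)$, $\mu_i=0$, and $p_\lambda$ is the SCAD penalty. The segmentation is built as in Section 2.2.

**DGP 1.** $T$ is even, $N_1=N_2=T$, $x_{it}=(-1)^t$, and the $\varepsilon_{it}$ are i.i.d. uniform on $[-1,1]$.

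**DGP 2.** $N_1=N_2=T^2$. The $U_{it}$ are i.i.d. with $P(U_{it}>u)=u^{-11}$ for $u\ge1$. Each of $x_{it}$ and $\varepsilon_{it}$ equals $U_{it}$ times its own independent fair sign.

**DGP 3.** $N_1=N_2=T^2$, the errors are as in DGP 1, and $x_{it}=\varepsilon_{i,t-1}$.

All three satisfy A1, A2 and A3(i), also in the form printed in WPS. In DGP 2 we take $q=5$. In the other two we take $q>8$, so that $r_{NT}=\eta_T$ for large $T$.

### 4.2 Results

The first result concerns the tuning parameters.

**Theorem 4.1.** *In DGP 1, $\mathcal B$ is admissible for every $\delta\in(0,2]$. Suppose $a(\lambda_1\vee\lambda_2)<3$.*

(i) *W.p.a.1, for every such $\delta$, $\hat\beta^{oracle}$ is a local minimizer of $Q_{NT}$ only if $\lambda_1\ge\psi/(5N\sqrt T)$.*

(ii) *If $\delta=T^{-4}$ and $\lambda_1=\lambda_2=T^{-3/4}$, then A3 and (3.2) both hold, but w.p.a.1 $\hat\beta^{oracle}$ is not a local minimizer.*

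(iii) *If $\delta=2$ and $NN_{\min}\sqrt T\lambda_2\to0$, then w.p.a.1 $\hat\beta^{oracle}$ is not a local minimizer. This covers $\lambda_1=T^{-1}$ and $\lambda_2=T^{-11/4}$, which satisfy A3.*

Parts (ii) and (iii) each contradict Theorem 3.1 of WPS. By parts (i) and (iii), neither bound in (3.3) can be lowered in this design by more than a factor of order $\ln T$.

The step that fails in part (ii) precedes (A.23) in WPS. There a tail bound for fixed index sets is applied to unions of segments. Within a group, however, the units are ranked by their own noise, so a sum over the leading segments can grow in proportion to the number of its terms.

The second result concerns heavy tails and the rate.

**Theorem 4.2.** *In DGPs 2 and 3, let $\delta=2$ and $\lambda_1=T^{-1/4}$. Then $\mathcal B$ is admissible w.p.a.1.*

(i) *In DGP 2, let $\lambda_2=T^{-0.48}/(NN_{\min})$. Then A3′ holds with $\eta_T$ in place of $r_{NT}$, but w.p.a.1 $\hat\beta^{oracle}$ is not a local minimizer.*

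(ii) *In DGP 3, let $\lambda_2=T^{-1/4}$. Then A3 and A3′ hold, but $\|\hat\beta^{oracle}-\beta^0\|$ is not $O_p(\sqrt{K/T})$.*

Thus neither $\Delta_{NT}$ nor the second term of $r_{NT}$ can be deleted. We do not claim that the exact form of the latter is optimal.

## 5 Conclusion

The oracle property of Panel-CARDS follows from comparing the largest individual score with the penalty that holds each true group together. The triangle inequality measures that penalty through $\psi_k$. Because the comparison is deterministic, it remains valid when the segmentation is estimated from the same data.

## A Proofs of the Main Results

We use Lemma B.1, proved in the next appendix, and Davydov's inequality (Davydov 1968; Hall and Heyde 1980, Appendix III). The latter states that if the $\sigma$-fields generated by $X$ and $Y$ have strong mixing coefficient at most $\alpha$, then for $2<\nu\le\infty$,
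$$|\mathrm{Cov}(X,Y)|\le12\,\alpha^{1-2/\nu}\|X\|_{L^\nu}\|Y\|_{L^\nu}.\tag{A.1}$$

Subtracting $\mathbb E\bar x_i$ from $x_{it}$ leaves $\tilde x_{it}$ unchanged and preserves A1. We may therefore assume that $\mathbb E\bar x_i=0$.

**Lemma A.1.** *Under Assumption A1, there is an event $\mathcal E$ of probability $1-o(K/T)$ on which, for large $T$ and all $i$ and $k$,*
$$\|H_i\|\le C,\qquad \mu_{\min}(\bar H_k)\ge c_1/2,\qquad \|\hat\alpha_k-\alpha_k^0\|\le C\eta_T,\qquad \|s_i\|\le Cr_{NT}.$$

**Proof.** Apply Lemma B.1 to each entry of the following arrays.

| $\xi_{it}$ | $A$ | $\nu$ | $z$ | Failure probability for each $A$ |
|---|---|---|---|---|
| $x_{it}-\mathbb Ex_{it}$, $\ \varepsilon_{it}$ | $\{i\}$ | $2q$ | $\eta_T$ | $O(T^{-4}+T^{1-q}(\ln T)^{2q})=o(T^{-3})$ |
| $x_{it}\varepsilon_{it}$, $\ x_{it}x_{it}'-\mathbb E(x_{it}x_{it}')$ | $\{i\}$ | $q$ | $r_{NT}$ | $O(T^{-4}+K(NT)^{-1}(\ln T)^{-q})$ |
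| $x_{it}\varepsilon_{it}$ | $G_k^0$ | $q$ | $\eta_T$ | $O(T^{-4}+T^{1-q/2}(\ln T)^q)=o(T^{-1})$ |

The first two rows involve $N=O(T^2)$ sets and the last involves $K$ sets, so the failure probabilities sum to $o(K/T)$. Let $\mathcal E$ be the event that no bound fails.

Put $\Sigma_i=T^{-1}\sum_t\mathbb E(x_{it}x_{it}')$. We have $H_i=T^{-1}\sum_tx_{it}x_{it}'-\bar x_i\bar x_i'$ and $g_i=T^{-1}\sum_tx_{it}\varepsilon_{it}-\bar x_i\bar\varepsilon_i$. Hence, on $\mathcal E$,
$$\|H_i-\Sigma_i\|\le Cr_{NT},\qquad \|g_i\|\le Cr_{NT},\qquad \|\bar g_k\|\le C\eta_T.\tag{A.2}$$
The first two claims follow because $\Sigma_i$ is bounded, $\Sigma_i-\mathbb EH_i$ is positive semidefinite, and $r_{NT}\to0$. The other two follow from $\hat\alpha_k-\alpha_k^0=\bar H_k^{-1}\bar g_k$ and (2.1). ■

For $v_1,\dots,v_N\in\mathbb R^p$, write $D(A,B)=\sum_{i\in A,\,j\in B}\|v_i-v_j\|_1$ and $D_k=D(G_k^0,G_k^0)/N_k$.

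**Lemma A.2.** *If $G_k^0$ is properly segmented, then*
$$D_k\le\frac1{N_k}\sum_lD(V_{kl},V_{kl})+2\psi_k\sum_hD(V_{kh},V_{k,h+1}).$$

**Proof.** Let $\bar D(A,B)=D(A,B)/(|A||B|)$. Averaging the triangle inequality over $A\times A'\times B$ gives $\bar D(A,B)\le\bar D(A,A')+\bar D(A',B)$. Therefore, with indices between $d_k$ and $u_k$,
$$\sum_{l<l'}D(V_{kl},V_{kl'})\le\sum_{l\le h<l'}|V_{kl}||V_{kl'}|\,\bar D(V_{kh},V_{k,h+1})=\sum_hn_{kh}(N_k-n_{kh})\,\bar D(V_{kh},V_{k,h+1}).$$
The right side is at most $N_k\psi_k\sum_hD(V_{kh},V_{k,h+1})$. Double this, add the terms with $l=l'$, and divide by $N_k$. ■

**Proof of Theorem 3.1.** (i) Let $T$ be large, and suppose that $\mathcal E$ occurs and $\mathcal B$ is admissible. This has probability at least $1-\epsilon_0-o(K/T)$. Let $\sigma=Cr_{NT}$ be the bound on the scores in Lemma A.1. By that lemma and A3′,
$$N\lambda_1\ge8\sigma\psi,\qquad N\lambda_2\ge4\sigma/N_{\min},\tag{A.3}$$
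and $\|\hat\alpha_k-\hat\alpha_{k'}\|_1\ge2b_{NT}-C\eta_T>a(\lambda_1\vee\lambda_2)$ for $k\ne k'$.

Move from $\hat\beta^{oracle}$ to $\hat\beta^{oracle}+v$, with $v$ sufficiently small. By A2, a penalty term joining different groups does not change. A term $p_\lambda$ joining two members $i,j$ of one group increases by at least $\frac\lambda2\|v_i-v_j\|_1$. By (A.3) and Lemma A.2, $NP_{\mathcal B}$ therefore increases by at least $2\sigma\sum_kD_k$.

The change in $NL_{NT}$ is exactly $\sum_i(\frac12v_i'H_iv_i-s_i'v_i)$. By (2.1),
$$\sum_{i\in G_k^0}s_i'v_i=\frac1{N_k}\sum_{i,j\in G_k^0}s_i'(v_i-v_j)\le\sigma D_k.$$
Consequently,
$$N\big[Q_{NT}(\hat\beta^{oracle}+v)-Q_{NT}(\hat\beta^{oracle})\big]\ge\frac12\sum_iv_i'H_iv_i+\sigma\sum_kD_k.\tag{A.4}$$
Both sums are nonnegative. The second vanishes only if $v$ is constant on each group. In that case the first vanishes only if $v=0$, because every $\bar H_k$ is positive definite. This proves (i).

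(ii) By (A.1) with $\nu=4$, each of $\bar x_i$, $\bar\varepsilon_i$ and $T^{-1}\sum_tx_{it}\varepsilon_{it}$ has second moment at most $C/T$. Thus $\|\mathbb Eg_i\|=\|\mathbb E(\bar x_i\bar\varepsilon_i)\|\le C/T$, which gives $\Delta_{NT}\le C\sqrt N/T$.

The variable $\|\bar x_i\bar\varepsilon_i\|$ has a bounded fourth moment. By the first row of the table, it exceeds $C\eta_T^2$ with probability $o(T^{-3})$. By the Cauchy–Schwarz inequality, its second moment is at most $C\eta_T^4+CT^{-3/2}$. Hence $\mathbb E\|g_i\|^2\le C/T$.

Stack the vectors $\sqrt{N_k}\,\bar g_k$ into $w$. Then $\|\mathbb Ew\|=\Delta_{NT}$, and independence across units gives $\mathbb E\|w-\mathbb Ew\|^2\le CK/T$. So
$$\|w\|=\Delta_{NT}+O_p(\sqrt{K/T}).$$
On $\mathcal E$, whose probability tends to one, $\|\hat\beta^{oracle}-\beta^0\|^2=\sum_kN_k\|\bar H_k^{-1}\bar g_k\|^2$ lies between two fixed positive multiples of $\|w\|^2$. The remaining claims follow. ■

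**Proof of Theorem 3.2.** For small $v$, no penalty term decreases. For each $k$, keep only the terms inside $G_k^0$ from the segmentation that defines $\psi_k$. The argument above then gives (A.4) for $Q_{NT}^*$. The proof of Theorem 3.1(ii) does not involve the penalty. ■

## B A Technical Lemma

This appendix proves the tail bound used in Lemma A.1.

**Lemma B.1.** *Let Assumptions A1(i) and A1(iv) hold. Let $\xi_{it}$ be real functions of $(x_{it},\varepsilon_{it})$ with mean zero and uniformly bounded $\nu$-th absolute moments, where $\nu\ge2$. There is a constant $C$ such that, for all $T\ge3$, all $z\ge\eta_T$, and every nonrandom nonempty set $A$ of units,*
$$P\bigg(\Big|\frac1{|A|T}\sum_{i\in A}\sum_{t=1}^T\xi_{it}\Big|>Cz\bigg)\le CT^{-4}+CT^{1-\nu}\Big(\frac{(\ln T)^2}{z}\Big)^\nu.$$

**Proof.** Put $n=|A|T$, $M=nz/(\ln T)^2$, and $\zeta_{it}=(\xi_{it}/M)\wedge1$. Let $\ell=\lceil7\ln T/\ln(1/\rho)\rceil$, so that $n\alpha(\ell)\le CT^{-4}$. Let $m_{it}$ be the conditional mean of $e^{\zeta_{it}}$ given the history of unit $i$ up to time $t-\ell$, which is empty if $t\le\ell$.

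Since $\mathbb E\zeta_{it}\le0$ and $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Em_{it}\le1+C/M^2$. By (A.1) with $\nu=\infty$,
$$\mathbb E|m_{it}-\mathbb Em_{it}|=\mathrm{Cov}\big(e^{\zeta_{it}},\,\mathrm{sgn}(m_{it}-\mathbb Em_{it})\big)\le12e\,\alpha(\ell).$$
For each residue $c$ modulo $\ell$, the product $Z_c=\prod_{i\in A}\prod_{t\equiv c}(e^{\zeta_{it}}/m_{it})$ has mean one, by successive conditioning within units and independence across them.

By Markov's inequality, outside an event of probability at most $\ell T^{-5}+CT^{-4}+CnM^{-\nu}$,
$$\max_cZ_c\le T^5,\qquad \sum_{i,t}|m_{it}-\mathbb Em_{it}|\le1,\qquad \max_{i,t}\xi_{it}\le M.$$
When these hold, the inequalities $\ln m\le m-1$ and $n/M^2\le(\ln T)^2$ give
$$\frac1M\sum_{i,t}\xi_{it}=\sum_c\ln Z_c+\sum_{i,t}\ln m_{it}\le5\ell\ln T+1+\frac{Cn}{M^2}\le C(\ln T)^2.$$
That is, $n^{-1}\sum_{i,t}\xi_{it}\le Cz$. Apply the same argument to $-\xi_{it}$, and note that $nM^{-\nu}\le T^{1-\nu}((\ln T)^2/z)^\nu$. ■

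## C Proofs for the Counterexamples

Suppose that $|\hat\alpha_1-\hat\alpha_2|>a(\lambda_1\vee\lambda_2)$, and let $A\subset G_k^0$. Let $W(A)$ be the sum of the tuning parameters over all penalty terms that join $A$ to $G_k^0\setminus A$. Adding $\tau$ to the oracle slopes in $A$ changes $Q_{NT}$ by $-\tau N^{-1}\sum_{i\in A}s_i+|\tau|W(A)+o(\tau)$. Hence local minimality requires
$$\Big|\sum_{i\in A}s_i\Big|\le NW(A).\tag{C.1}$$
If $G_k^0$ is a segment, the choice $A=\{i\}$ gives
$$|s_i|\le2NN_k\lambda_2.\tag{C.2}$$

**Proof of Theorem 4.1.** Here $H_i=1$, $\tilde\beta_i=\beta_i^0+g_i$, $|g_i|\le1$, and $s_i=g_i-\bar g_k$. Estimates from different groups differ by at least 3. Each group is therefore a union of consecutive segments, $\mathcal B$ is admissible, and (C.1) applies.

The variables $\sqrt Tg_i$ are i.i.d. across units with variance $1/3$, and they converge in law to $N(0,1/3)$. Also $\sqrt T\bar g_k\to_p0$. Uniform integrability and Chebyshev's inequality then give
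$$\frac1{2\sqrt T}\sum_{i\in G_k^0}|s_i|\to_p\frac1{\sqrt{6\pi}}>\frac15.$$

(i) Let $f(j)$ be the sum of the $j$ largest scores in $G_k^0$. The function $f$ is concave, vanishes at $0$ and $T$, and has maximum $\frac12\sum_{i\in G_k^0}|s_i|$. So, w.p.a.1,
$$f(j)\ge\frac{j(T-j)}{T^2}\cdot\frac{\sqrt T}5\qquad\text{for all }j.$$
Within a group, ranking by $\tilde\beta_i$ is the same as ranking by $s_i$. The set $A=\bigcup_{l>h}V_{kl}$ thus carries the $T-n_{kh}$ largest scores, and $W(A)=\lambda_1|V_{kh}||V_{k,h+1}|$. Substitute in (C.1) and maximize over $h$ and $k$.

(ii) Since $\phi\le T$, both A3 and (3.2) hold. For $i\ne j$, the density of $g_i-g_j$ is at most $T/2$. The probability that some gap is at most $\delta$ is therefore at most $N^2T\delta\to0$. So w.p.a.1 all segments are singletons and $\psi=T/4$. Part (i) then requires $\lambda_1\ge1/(40\sqrt T)$, which fails for large $T$.

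(iii) The segments are the two groups. Since $\sqrt Ts_1$ converges in law to $N(0,1/3)$, (C.2) fails w.p.a.1. Here $\phi=1/T$, so (3.1) asks only that $\lambda_1\gg T^{-3/2}\ln T$ and $\lambda_2\gg T^{-3}\ln T$. ■

**Proof of Theorem 4.2.** In both designs $\Sigma_i$ is a positive constant. By (A.2), $\max_i|\tilde\beta_i-\beta_i^0|=o(1)$ on $\mathcal E$, so w.p.a.1 the segments are the two groups and (C.2) applies. The stated conditions on $\lambda_1$ and $\lambda_2$ follow from $\phi\vee\psi\le T^2$.

(i) Given the $U_{it}$, the products $x_{it}\varepsilon_{it}=\pm U_{it}^2$ have independent fair signs. With probability at least $1/2$, the largest term of $\sum_tx_{it}\varepsilon_{it}$ and the sum of the others do not have opposite signs. For large $T$, therefore,
$$P\Big(\Big|\sum_tx_{it}\varepsilon_{it}\Big|\ge T^{0.54}\Big)\ge\tfrac12P\big(\max_tU_{it}^2\ge T^{0.54}\big)\ge\tfrac14T^{-1.97}.$$
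There are $2T^2$ independent units, so w.p.a.1 this event occurs for some $i$. On $\mathcal E$, that unit has $|s_i|\ge T^{-0.46}-C\eta_T>2T^{-0.48}$ for large $T$, contrary to (C.2).

(ii) We have $\mathbb Eg_i=-\mathbb E(\bar x_i\bar\varepsilon_i)=-(T-1)/(3T^2)$. Hence $\Delta_{NT}\to\sqrt2/3$, and the claim follows from Theorem 3.1(ii). ■
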